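# The Phase Transition of Locally Private Hypothesis Testing: Critical Window and the Value of Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study asymmetric testing between two distinct, fully supported distributions on a finite alphabet, when $n$ users communicate under pure local differential privacy and may be queried adaptively and repeatedly. Under the Type I constraint $e^{-nr}$, the optimal Type II error jumps from zero to one at $r_\star=\max_T D(TP_1\|TP_0)$, the maximum being over private channels. This confirms a conjecture of Bruno, Vandenbroucque and Esposito and extends it to full interaction. Our main results determine what interaction is worth at this transition. If the optimal staircase mechanism is unique, as it is for almost every pair, then repeating it on $n+K$ users does at least as well as every fully interactive protocol on $n$ users. Here $K$ depends only on the instance, and the statement holds for every $n$ and every $r$ in a fixed neighbourhood of $r_\star$. For every pair, the limiting Type II error under the constraint $e^{-nr_\star-z\sqrt n}$ is the value of a Gaussian control problem. We solve it in closed form for non-interactive and sequential protocols, and for fully interactive protocols when the optimal mechanisms form a point or a segment. On certain four-letter instances the three limits differ at every $z$, and querying users twice saves order $\sqrt n$ users over every sequential protocol.

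## I. Introduction

Each of $n$ users holds an independent sample from a distribution $P$, and an analyst must decide between $H_0:P=P_0$ and $H_1:P=P_1$. In the asymmetric formulation, the Type I error is at most $\varepsilon$ and the Type II error is minimised. When the samples are observed directly and $\varepsilon=e^{-nr}$, the optimal Type II error tends to zero for $r<D(P_1\|P_0)$ and to one for $r>D(P_1\|P_0)$ [2], [3].

Under local differential privacy (LDP), the analyst sees only randomised reports. Bruno, Vandenbroucque and Esposito [1] used Rényi divergences to identify an achievability regime and a strong-converse regime for this problem, with a gap between them. They conjectured that the true threshold is
$$r_\star=\sup_T D(TP_1\|TP_0),$$
where $T$ ranges over the private channels. They also noted that their bounds do not describe the critical rate itself, even without privacy.

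In [1] the channels are fixed in advance. A *sequential* protocol may instead choose each user's channel after seeing earlier reports. A *fully interactive* protocol may also return to a user many times, provided that the whole transcript remains private. The known comparisons between these models concern error exponents or constant factors in the sample size. Neither scale resolves the transition, which takes place within order $\sqrt n$ users.

This paper describes the transition in all three models. The answer is governed by the set of mechanisms attaining $r_\star$. If there is only one, interaction is worth a bounded number of users. If there are several, a fully interactive analyst can first collect from everyone the information that they share, and choose among them afterwards. This can change the limiting error.

### A. Contributions

All results concern pure LDP and fixed, distinct, fully supported distributions on a finite alphabet.

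- We show that the threshold is $r_\star$ in all three models, with exponential convergence on both sides (Theorem 1).
- When the optimal staircase mechanism is unique, we prove that full interaction is worth at most a constant number of users, for all Type I exponents near $r_\star$ (Theorem 2). This gives the optimal error in the critical window up to $O(n^{-1/2})$.
- For every instance, we characterise the limiting error in the critical window by a Gaussian control problem (Theorem 3). We evaluate it for non-interactive and sequential protocols, and for fully interactive protocols when the optimal mechanisms have equal variances or form a segment (Theorem 4).
- We construct instances on which the three limits are strictly ordered (Theorem 5). By Theorem 2, such instances are necessarily non-generic.

Section II reviews earlier work and Section III introduces the model. Sections IV–VI present the results, and Section VII translates them into sample complexity. The main proofs are in the appendices.

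## II. Related Work

Kairouz, Oh and Viswanath [4] showed that staircase mechanisms maximise every $f$-divergence under LDP, and reduced the maximisation to a linear program. Ghazi, Nasser, Calmon and Issa [5] gave a polynomial-time algorithm for it and listed interactive protocols as an open direction.

Full interaction can be exponentially more powerful than sequential interaction for some tasks [6]. For simple testing with a bounded privacy parameter, Joseph, Mao, Neel and Roth [7] proved that it saves at most a constant factor. Kazemi, Pensia and Jog [8] proved that, for small Bayes error, sequential interaction saves at most a factor of about four under any convex channel constraint. Hayashi [9] showed that adaptivity does not improve the exponents of classical channel discrimination, which essentially contains the sequential case of Theorem 1.

The refined asymptotics of i.i.d. testing are due to Strassen [10]. The strategy of choosing high variance when behind and low variance when ahead goes back to McNamara [11]. Wagner, Shende and Altuğ [12] used it, as *timid/bold coding*, to improve second-order coding rates with feedback, and the associated nonlinear heat equation underlies Peng's central limit theorem [13]. Our sequential formula is an instance of this known phenomenon. What is new here is the treatment of users who may be revisited.

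We describe protocols by martingales of posteriors and bound them by concave functions. This method comes from repeated games [14], and separately concave functions play a similar role in interactive source coding [15].

## III. Preliminaries and Notation

Throughout, $\mathcal X$ is finite, $P_0\ne P_1$ have full support, and $0<\epsilon_{\rm dp}<\infty$. Constants may depend on these data. Probabilities are computed under $H_1$ unless stated otherwise. Logarithms are natural, and $\varphi$ and $\Phi$ are the standard normal density and distribution function.

A protocol has an arbitrary finite number of rounds. In each round, the transcript so far determines a user and a channel from $\mathcal X$ to a standard Borel space, and the user publishes the output. Public randomness is a message whose law ignores the input. The protocol is *private* if changing one sample multiplies the probability of any set of transcripts by at most $e^{\epsilon_{\rm dp}}$ [7].

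A protocol is *sequential* if, apart from public randomness, each user speaks at most once. It is *non-interactive* if, in addition, the channels depend only on public randomness. We write
$$\beta_n^{\rm full}(\varepsilon)\le\beta_n^{\rm seq}(\varepsilon)\le\beta_n^{\rm ni}(\varepsilon)$$
for the infimum of the Type II error over private protocols of each kind and tests with Type I error at most $\varepsilon$.

### A. Posteriors

Let $\mathcal K$ be the polytope of distributions $\xi$ on $\mathcal X$ such that $\xi(x)/P_1(x)\le e^{\epsilon_{\rm dp}}\xi(x')/P_1(x')$ for all $x,x'$. Define
$$\ell(\xi)=-\log\sum_x\xi(x)\frac{P_0(x)}{P_1(x)},$$
so that $|\ell|\le\epsilon_{\rm dp}$ on $\mathcal K$. A *splitting* of $\xi$ is a probability measure on $\mathcal K$ with mean $\xi$.

**Lemma 1.** *Let $\xi_i$ be the posterior of the $i$-th sample given the transcript so far.*

(a) *In a private protocol, each round replaces the speaker's posterior by a draw from a splitting of it and leaves the others unchanged. Conversely, every adaptive sequence of such moves is realised by a private protocol.*

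(b) *The log-likelihood ratio of the transcript, of $H_1$ against $H_0$, is $L=\sum_i\ell(\xi_i)$.*

(c) *If $\Psi:\mathcal K^n\to\mathbb R$ is bounded, measurable and concave in each argument separately, then the final posteriors satisfy $\mathbb E\Psi(\xi_1,\dots,\xi_n)\le\Psi(P_1,\dots,P_1)$.*

The proof is in Appendix A. Let $\mathcal E$ be the set of vertices of $\mathcal K$. A last splitting onto $\mathcal E$ only adds information, and in the two restricted models it can be appended to the user's single message. We therefore assume that *all final posteriors lie in $\mathcal E$*.

### B. Optimal mechanisms

We identify a private channel, or *mechanism*, with the splitting of $P_1$ that it induces. We write $\nu\preceq\nu'$ if $\int\phi\,d\nu\le\int\phi\,d\nu'$ for every continuous convex $\phi$. This holds if and only if $\nu'$ is obtained by splitting the points of $\nu$ [16].

The vertices of $\mathcal K$ are the distributions proportional to $P_1q_S$, where $q_S=1+(e^{\epsilon_{\rm dp}}-1)\mathbf 1_S$ and $\emptyset\ne S\subsetneq\mathcal X$. Mechanisms carried by $\mathcal E$ are the *staircase mechanisms* $T(S|x)=\theta_Sq_S(x)$, and by [4],
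$$r_\star=\max\Big\{\sum_S\theta_S\langle q_S,P_1\rangle\log\frac{\langle q_S,P_1\rangle}{\langle q_S,P_0\rangle}:\ \theta\ge0,\ \sum_S\theta_Sq_S=1\Big\}>0.\tag{1}$$
Let $\mathcal M$ be the polytope of optimal staircase mechanisms.

A solvable linear program has a strictly complementary pair of primal and dual solutions [17]. Applied to (1), this gives a decomposition
$$\ell=r_\star+f-g,\tag{2}$$
where $f$ is affine, $f(P_1)=0$, and $g\ge0$ on $\mathcal E$. Moreover, $g$ vanishes at a vertex exactly when some member of $\mathcal M$ charges it. We call these vertices *tight*. A staircase mechanism is optimal if and only if it is carried by tight vertices.

For a measure $\nu$ on $\mathcal K$, put
$$V(\nu)=\int f^2\,d\nu,\qquad V_-=\min_{\mathcal M}V,\qquad V_+=\max_{\mathcal M}V.$$
For $\mu\in\mathcal M$, $V(\mu)$ is the variance of the log-likelihood ratio of one report. It is positive because $\int e^{-\ell}d\mu=1$ and $\int\ell\,d\mu>0$.

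## IV. The Threshold

Let $D^\star_\lambda=\max_TD_\lambda(TP_1\|TP_0)$, where $D_\lambda$ is the Rényi divergence. For $\lambda>1$ this quantity tensorises under full interaction, which locates the transition. The proof is in Appendix A.

**Theorem 1.** *For all $n$, $r>0$ and $\lambda>1$,*
$$1-\beta_n^{\rm full}(e^{-nr})\le\exp\Big(-n\,\frac{\lambda-1}{\lambda}\,(r-D_\lambda^\star)\Big).$$
*In each of the three models, $\beta_n(e^{-nr})$ tends exponentially fast to one if $r>r_\star$, and to zero if $r<r_\star$.*

## V. Finite-Sample Bounds for a Unique Optimal Mechanism

Suppose that $\mathcal M=\{\mu_\star\}$. Let $S_n$ be the log-likelihood ratio of $n$ independent reports from $\mu_\star$, and let $\beta_n^\star(\varepsilon)$ be the Neyman–Pearson error based on them. Our first main result is proved in Appendix B.

**Theorem 2.** *For each $\epsilon_{\rm dp}$, the set $\mathcal M$ is a single point for Lebesgue-almost every $(P_0,P_1)$. Whenever it is a single point, there are constants $s,r_0>0$ and $K\in\mathbb N$ with the following properties.*

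(a) *For all $n$, all $\gamma\in\mathbb R$ and every private protocol,*
$$\mathbb P(L\ge\gamma)\le\mathbb P(S_n\ge\gamma)+3\,\mathbb Ee^{-s|S_n-\gamma|}.\tag{3}$$

(b) *For all $n$ and all $\varepsilon=e^{-nr}$ with $|r-r_\star|\le r_0$,*
$$\beta^\star_{n+K}(\varepsilon)\le\beta_n^{\rm full}(\varepsilon)\le\beta_n^\star(\varepsilon).\tag{4}$$

The range in (4) contains the critical window, the moderate deviations, and an interval of large deviations on each side of the threshold. Throughout this range, the fully interactive problem reduces to an i.i.d. one.

Write $V=V(\mu_\star)$. Strassen's expansion [10] states that the smallest $\varepsilon$ with $\beta_n^\star(\varepsilon)\le\delta$ satisfies
$$\log(1/\varepsilon)=nr_\star+\sqrt{nV}\,\Phi^{-1}(\delta)+\tfrac12\log n+O(1),$$
uniformly for $\delta$ in compact subsets of $(0,1)$. Replacing $n$ by $n+K$ changes only the last term, so (4) gives the following.

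**Corollary 1.** *If $\mathcal M$ is a single point and $\log(1/\varepsilon_n)=nr_\star+O(\sqrt n)$, then in all three models*
$$\beta_n(\varepsilon_n)=\Phi\Big(\frac{\log(1/\varepsilon_n)-nr_\star-\frac12\log n}{\sqrt{nV}}\Big)+O(n^{-1/2}).$$
*In particular,* $\beta_n(e^{-nr_\star})=\frac12-\frac{\log n}{2\sqrt{2\pi nV}}+O(n^{-1/2})$.

## VI. The Critical Window

We now drop the uniqueness assumption. For large $n$, the state of a protocol is the empirical law of its posteriors. The analyst refines this law in stages, and each refinement adds a Gaussian fluctuation to $\sum_if(\xi_i)$.

**Definition 1.** A *plan* with $k$ stages is a random sequence $\nu_1,X_1,\dots,\nu_k,X_k$, in which the $\nu_j$ are mechanisms with $\delta_{P_1}=\nu_0\preceq\nu_1\preceq\dots\preceq\nu_k$ and, given all earlier terms of the sequence,
$$X_j\sim\mathcal N\big(0,\,V(\nu_j)-V(\nu_{j-1})\big).$$
The plan *succeeds at level $z$* if $\nu_k\in\mathcal M$ and $\sum_jX_j\ge z$. It is *sequential* if every $\nu_j$ is carried by $\mathcal E\cup\{P_1\}$.

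Let $F_{\rm full}(z)$, $F_{\rm seq}(z)$ and $F_{\rm ni}(z)$ be the infimum of the failure probability over all plans, sequential plans and one-stage plans, respectively. Our second main result is proved in Appendix C.

**Theorem 3.** *For $\bullet\in\{{\rm ni},{\rm seq},{\rm full}\}$, the function $F_\bullet$ is continuous and, for every $z\in\mathbb R$,*
$$\lim_{n\to\infty}\beta_n^\bullet\big(e^{-nr_\star-z\sqrt n}\big)=F_\bullet(z).$$

To evaluate these limits, let $Y_{a,b}$ have the two-piece normal density
$$\frac{2\varphi(x/\sqrt a)}{\sqrt a+\sqrt b}\quad(x\le0),\qquad\frac{2\varphi(x/\sqrt b)}{\sqrt a+\sqrt b}\quad(x>0).$$
Suppose that $\mathcal M$ is a segment, with endpoints $\mu_\pm$ of variances $V_\pm$. Write
$$\mu_\pm=\mu_-\wedge\mu_++p\,\alpha_\pm,$$
where $\wedge$ is the pointwise minimum and $\alpha_\pm$ are probability measures with disjoint supports. They have a common mean $\xi^\circ$. The *shared part* of the two mechanisms and its variance are
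$$\nu^\circ=\mu_-\wedge\mu_++p\,\delta_{\xi^\circ},\qquad V_0=V(\nu^\circ).$$
A user who has answered $\nu^\circ$ can still be completed to either endpoint. The next theorem is proved in Appendix D.

**Theorem 4.** (a) *For every instance,*
$$F_{\rm ni}(z)=\min_\pm\Phi\big(z/\sqrt{V_\pm}\big),\qquad F_{\rm seq}(z)=\mathbb P(Y_{V_-,V_+}\le z),$$
*and $F_{\rm full}(z)\ge\mathbb P(\max_{V_-\le t\le V_+}B_t<z)$, where $B$ is a Brownian motion. In particular, all three limits equal $\Phi(z/\sqrt{V_-})$ if $V_-=V_+$.*

(b) *If $\mathcal M$ is a segment and $V_-<V_+$, then $V_0<V_-$ and*
$$F_{\rm full}(z)=\mathbb P\big(\sqrt{V_0}\,Z+Y_{V_--V_0,\,V_+-V_0}\le z\big),\tag{5}$$
*where $Z$ is an independent standard normal variable. This limit is approached by protocols in which each user speaks at most twice.*

(c) *If in addition $V_0>0$, then $F_{\rm full}(z)<F_{\rm seq}(z)<F_{\rm ni}(z)$ for every $z$.*

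Table I gives the values at $z=0$, with $\sigma_\pm=\sqrt{V_\pm}$, $s_0=\sqrt{V_0}$ and $s_\pm=\sqrt{V_\pm-V_0}$.

**Table I.** Limiting Type II error at the critical rate $r=r_\star$.

| Model | Limit |
|---|---|
| Non-interactive | $\frac12$ |
| Sequential | $\frac{\sigma_-}{\sigma_-+\sigma_+}$ |
| Fully interactive, under Theorem 4(c) | $\frac12-\frac{s_+\arctan(s_+/s_0)-s_-\arctan(s_-/s_0)}{\pi(s_-+s_+)}$ |
| Fully interactive, any instance | at least $\frac1\pi\arcsin\frac{\sigma_-}{\sigma_+}$ |

The hypotheses of Theorem 4(c) can be met, as we show in Appendix E.

**Theorem 5.** *For every $C>0$, there are $\epsilon_{\rm dp}$ and distributions $P_0,P_1$ on four letters such that $\mathcal M$ is a segment, $0<V_0<V_-<V_+$, and*
$$\tfrac12-F_{\rm full}(0)>C\big(\tfrac12-F_{\rm seq}(0)\big)>0.$$

**Remark 1.** Theorem 5 compares the two gains. It does not assert that either is large in absolute terms, and in our construction both are small.

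## VII. Sample Complexity

Let $n^\bullet(\varepsilon,\delta)$ be the least $n$ with $\beta_n^\bullet(\varepsilon)\le\delta$. Fix $\delta\in(0,1)$ and let $\Lambda=\log(1/\varepsilon)\to\infty$.

**Corollary 2.** *If $\mathcal M$ is a single point, then $n^{\rm ni}-K\le n^{\rm full}\le n^{\rm ni}$ for all large $\Lambda$. Under the hypotheses of Theorem 4(c),*
$$n^\bullet=\frac{\Lambda}{r_\star}-F_\bullet^{-1}(\delta)\sqrt{\frac{\Lambda}{r_\star^3}}+o(\sqrt\Lambda),$$
*so that $n^{\rm ni}-n^{\rm seq}$ and $n^{\rm seq}-n^{\rm full}$ are both of order $\sqrt\Lambda$.*

*Proof.* Theorem 1 gives $n^{\rm full}\sim\Lambda/r_\star$, so (4) applies at $n=n^{\rm full}$. The expansion follows by inverting Theorem 3, since the three functions in Theorem 4 are continuous and strictly increasing. ∎

## VIII. Conclusion

On finite alphabets, interaction does not move the threshold of locally private testing. Near the threshold it is worth a bounded number of users if the optimal staircase mechanism is unique. If optimal mechanisms have different variances, it changes the limiting error, and revisiting users can change it further.

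Several questions remain. We have no closed form for $F_{\rm full}$ when $V_-<V_+$ and $\mathcal M$ has dimension two or more. The constants in Theorem 2 depend on the instance, and we do not determine how they degenerate near a tie. Our arguments also do not cover infinite alphabets or approximate privacy.

## Appendix A. Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

Given the samples $x_1,\dots,x_n$, the density of a partial transcript is a product, in which the factors contributed by user $i$ depend only on $x_i$. The samples are therefore conditionally independent, and only the speaker's posterior changes in a round. By Bayes' rule, the density of the transcript given the samples, relative to its law under $H_1$, is
$$\prod_i\xi_i(x_i)/P_1(x_i).\tag{6}$$
Hence the protocol is private exactly when the final posteriors lie in $\mathcal K$ almost surely. Posteriors are martingales and $\mathcal K$ is convex, so the earlier ones then lie in $\mathcal K$ too.

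Conversely, a user with posterior $\xi$ and sample $x$ realises a splitting $\kappa$ by announcing $\xi'$ with law $\kappa(d\xi')\xi'(x)/\xi(x)$. This proves (a). Integrating (6) against $P_0^n$ gives (b), and Jensen's inequality in each round gives (c). ∎

### B. Proof of Theorem 1

Let $\psi(\xi)$ be the maximum of $\int e^{(\lambda-1)\ell}d\kappa$ over splittings $\kappa$ of $\xi$. Then $\psi$ is concave, $\psi\ge e^{(\lambda-1)\ell}>0$, and $\psi(P_1)=e^{(\lambda-1)D^\star_\lambda}$. Lemma 1(c), applied to $\prod_i\psi(\xi_i)$, gives
$$\mathbb Ee^{(\lambda-1)L}\le e^{(\lambda-1)nD_\lambda^\star}.$$
By Hölder's inequality, a test with Type I error at most $\varepsilon$ has power at most $\varepsilon^{(\lambda-1)/\lambda}(\mathbb Ee^{(\lambda-1)L})^{1/\lambda}$. This is the stated bound.

Hoeffding's lemma gives $D^\star_\lambda\le r_\star+(\lambda-1)\epsilon_{\rm dp}^2/2$. Thus the bound decays exponentially for $r>r_\star$ and $\lambda$ close to one. For $r<r_\star$, apply the i.i.d. phase transition [1, Theorem 3] to the outputs of any mechanism in $\mathcal M$. ∎

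## Appendix B. Proof of Theorem 2

### A. Uniqueness is generic

The feasible polytope in (1) does not depend on $(P_0,P_1)$. For two distinct vertices $\theta,\theta'$ of it, the difference of the objectives is real analytic in $(P_0,P_1)$. It suffices to show that this difference is not identically zero.

Otherwise, for fixed $P_1$, the sum $\sum_Sc_S\log\langle q_S,P_0\rangle$ would be constant in $P_0$, with coefficients $c_S=(\theta_S-\theta'_S)\langle q_S,P_1\rangle$ not all zero. The vectors $q_S$ and the constant vector are pairwise non-proportional. Along a generic line in the simplex, the derivative of this sum is therefore a rational function with distinct poles and residues $c_S$. It cannot vanish identically.

### B. A stable rule for completing users

Assume $\mathcal M=\{\mu_\star\}$. The tight vertices are affinely independent, since $\mu_\star$ charges them all and could otherwise be perturbed within $\mathcal M$.

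Call an affine dependence among the points of $\mathcal E$ a *circuit* if its support is minimal. Up to scaling there are finitely many circuits, and each involves a non-tight vertex. We can therefore choose $w:\mathcal E\to\mathbb R$ such that

- $w=0$ on tight vertices, and $0<w<g$ on the others;
- $\langle c,w\rangle\ne0$ for every circuit $c$.

There is then $\eta>0$ such that $\langle c,w'\rangle$ and $\langle c,w\rangle$ have the same sign for every circuit whenever $\|w'-w\|_\infty\le\eta$.

For $\xi\in\mathcal K$, let $\kappa_\xi$ minimise $\int w\,d\kappa$ over the splittings of $\xi$ onto $\mathcal E$. Then $\kappa_{P_1}=\mu_\star$, and $\kappa_v=\delta_v$ for $v\in\mathcal E$. We claim that $\kappa_\xi$ is also the unique minimiser for every $w'$ with $\|w'-w\|_\infty\le\eta$.

Indeed, let $\kappa$ be another such splitting. Every vector in a subspace is a sum of vectors of minimal support in that subspace whose nonzero entries agree with it in sign [18]. Thus $\kappa-\kappa_\xi$ is a sum of circuits $c$, each of which is a feasible direction at $\kappa_\xi$. Optimality gives $\langle c,w\rangle>0$, hence $\langle c,w'\rangle>0$. Summing over these circuits proves the claim.

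### C. A comparison lemma

For the final posteriors, put $A=\sum_if(\xi_i)$ and $W=\sum_iw(\xi_i)$. By (2),
$$L\le nr_\star+A-W,\qquad W\ge0.\tag{7}$$

**Lemma 2.** *There is $\sigma>0$ with the following property. Let $G\in C^2(\mathbb R^2)$ satisfy $G_y<0$, and let all its second partial derivatives be at most $\sigma|G_y|$ in absolute value at every point. Then, for all $n$, all $u$ and every private protocol,*
$$\mathbb EG(A-u,W)\le\mathbb EG(S_n-nr_\star-u,0).$$

*Proof.* Let $b=\max_{\mathcal E}(|f|+w)$. The partial derivatives of $\log|G_y|$ are bounded by $\sigma$. Taylor's theorem at $(x,y)$ therefore gives, for $v\in\mathcal E$,
$$G\big(x+f(v),y+w(v)\big)=G(x,y)+G_x(x,y)f(v)-|G_y(x,y)|\,w'(v),$$
with $\|w'-w\|_\infty\le\sigma b^2e^{\sigma b}/2$. Choose $\sigma$ so that this is at most $\eta$.

Since $f$ is affine, its integral is the same for all splittings of $\xi$. By the claim above, $\kappa_\xi$ maximises $\int G(x+f,y+w)\,d\kappa$ over the splittings of $\xi$ onto $\mathcal E$, *for every $(x,y)$ simultaneously*. This maximum is a concave function of $\xi$.

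Now let $v_i\sim\kappa_{\xi_i}$ be independent, and define
$$\Psi(\xi_1,\dots,\xi_n)=\mathbb EG\Big(\sum_if(v_i)-u,\ \sum_iw(v_i)\Big).$$
Conditioning on all but one of the $v_i$ shows that $\Psi$ is separately concave. It equals $G(A-u,W)$ at the final posteriors and $\mathbb EG(S_n-nr_\star-u,0)$ at the initial ones. Lemma 1(c) concludes the proof. ∎

### D. Proof of part (a)

Let $s=\min(1,\sigma/8)$ and
$$G_1(x,y)=\frac1{1+e^{-2s(2x-y)}},\qquad G_2(x,y)=\frac{e^{-sy}}{\cosh(sx)}.$$
Their second partial derivatives are bounded by $8s|\partial_yG_1|$ and $s|\partial_yG_2|$, respectively, so Lemma 2 applies to both. If $x\ge y\ge0$, then
$$1-G_1(x,y)\le e^{-2sx}\le e^{-s(x+y)}\le G_2(x,y).$$
Hence $\mathbf 1\{x\ge y\}\le G_1+G_2$ for $y\ge0$. Moreover,
$$G_1(x,0)+G_2(x,0)\le\mathbf 1\{x\ge0\}+3e^{-s|x|}.$$
Taking $u=\gamma-nr_\star$ and using (7) proves (3).

### E. Proof of part (b)

Only the left inequality in (4) needs proof. Let $\chi(x)=(1-e^{-x})_+$, and let $\gamma$ be the threshold of the level-$\varepsilon$ Neyman–Pearson test based on $S_{n+K}$. That test has power $e^\gamma\varepsilon+\mathbb E\chi(S_{n+K}-\gamma)$. Any level-$\varepsilon$ test based on a protocol has power at most $e^\gamma\varepsilon+\mathbb E\chi(L-\gamma)$. It suffices to compare the two expectations.

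Since $\chi(x)\le\mathbf 1\{x\ge0\}\le\chi(x)+e^{-|x|}$, part (a) gives
$$\mathbb E\chi(L-\gamma)\le\mathbb E\chi(S_n-\gamma)+4\,\mathbb Ee^{-s|S_n-\gamma|}.$$
On the other hand, $\mathbb E\chi(x+S_K)\ge\chi(x)$ for all $x$, by Jensen's inequality and $\mathbb Ee^{-S_K}=1$. Given $d>0$, the law of large numbers lets us choose $K$ so that the difference is at least $1/2$ on $[-d,0]$. Thus it is enough to find $d$ such that
$$\mathbb P(-d\le S_n-\gamma\le0)\ge8\,\mathbb Ee^{-s|S_n-\gamma|}.\tag{8}$$

Tilt each summand of $S_n$ by $e^{t\ell}$ so that $S_n$ has mean $\gamma$, and denote the tilted law by $\tilde{\mathbb P}$. Then $d\mathbb P/d\tilde{\mathbb P}$ is proportional to $e^{-t(S_n-\gamma)}$. For $|t|\le1$ and $n\ge d^2$, the Berry–Esseen theorem gives
$$\tilde{\mathbb P}(-d\le S_n-\gamma\le0)\ge\frac{c_1d-c_2}{\sqrt n},\qquad\tilde{\mathbb E}e^{-s|S_n-\gamma|/2}\le\frac{c_3}{\sqrt n},$$
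with positive constants independent of $t$, $d$ and $n$. The second bound follows by summing over unit intervals. Choose $d$ with $c_1d-c_2\ge8ec_3$. Then (8) holds whenever $|t|\le\min(s/2,1/d)$. This is the case if $|\gamma/n-r_\star|\le r_1$, for some $r_1\in(0,r_\star)$.

It remains to place $\gamma$ in this range. Markov's inequality under $H_0$ gives $\varepsilon\le e^{-\gamma}$, so $\gamma\le nr$. Let $I$ be the Cramér rate function of one summand under $H_0$. It is strictly increasing on $[0,r_\star]$, and $I(r_\star)=r_\star$. If $\gamma<n(r_\star-r_1)$, then Cramér's theorem gives $\varepsilon\ge\exp(-nI(r_\star-r_1)-o(n))$. Hence any positive $r_0<\min\{r_1,\,r_\star-I(r_\star-r_1)\}$ works for all large $n$.

For the finitely many remaining $n$, we have $\beta_n^{\rm full}(\varepsilon)\ge(1-\varepsilon)e^{-n\epsilon_{\rm dp}}$, and $\varepsilon$ ranges over a compact subset of $(0,1)$. Enlarging $K$ covers these cases, because $\beta^\star_{n+K}(\varepsilon)$ decreases to zero with $K$. ∎

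## Appendix C. Proof of Theorem 3

Let $\varepsilon_n=e^{-nr_\star-z\sqrt n}$. The test $\{L\ge nr_\star+z\sqrt n\}$ has Type I error at most $\varepsilon_n$. For any $\eta>0$, every test at that level has power at most
$$\mathbb P\big(L\ge nr_\star+(z-\eta)\sqrt n\big)+e^{-\eta\sqrt n}.$$
It therefore suffices to prove that $F_\bullet$ is continuous and that
$$\sup_{\text{protocols}}\mathbb P\big(L\ge nr_\star+z\sqrt n\big)\longrightarrow1-F_\bullet(z).\tag{9}$$
Put $b=\max_{\mathcal K}|f|$, and let $A=\sum_if(\xi_i)$, now viewed as a martingale over the rounds.

### A. Continuity

Given a plan, feed it $X_j-\eta(V(\nu_j)-V(\nu_{j-1}))$ in place of $X_j$. The sequence that it sees has relative entropy at most $\eta^2b^2/2$ from its original law. When that sequence succeeds at level $z$, the true one succeeds at level $z+\eta V_-$. By Pinsker's inequality,
$$F_\bullet(z)\le F_\bullet(z+\eta V_-)\le F_\bullet(z)+\eta b/2.$$

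### B. From plans to protocols

Fix a $k$-stage plan and $\eta>0$. Partition $\mathbb R$ into finitely many intervals, with $0$ not an endpoint. Choose the bounded intervals of length at most $\eta/k$, and the unbounded ones of total mass at most $\eta/k$ under every centred Gaussian of variance at most $b^2$.

Modify the plan as follows. It records only the interval containing $X_j$, redraws $X_j$ from its conditional law on that interval, and continues with the redrawn value. The redrawn sequence has the original law. We therefore lose at most $\eta$ in the level and $\eta$ in the success probability. Fixing the auxiliary randomness at a value that does at least as well as the average gives a finite decision tree.

Implement this tree with $n$ users. At stage $j$, every user applies a splitting kernel taking $\nu_{j-1}$ to $\nu_j$, and the increment of $A/\sqrt n$ replaces $X_j$. If the kernels along one branch are applied, the users' posteriors are i.i.d. martingales with marginals $\nu_j$. By the multivariate central limit theorem, the $k$ increments converge to independent Gaussians of variances $V(\nu_j)-V(\nu_{j-1})$.

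The probability of following each branch and succeeding therefore converges to its value in the plan. On branches ending in $\mathcal M$ we have $L=nr_\star+A$. With continuity, this proves the lower bound in (9).

A one-stage plan gives a non-interactive protocol. In a sequential plan, the kernels fix the vertices and send $P_1$ either to itself or to $\mathcal E$. The choice between these two outcomes is independent of the sample, so it can be made by a public coin. The protocol is then sequential.

### C. From protocols to plans

Consider any sequence of private protocols, and pass to a subsequence attaining the upper limit of the probability in (9). Let $\hat\nu^m$ be the empirical law of the posteriors after round $m$.

*Step 1: a law of large numbers.* Let $\phi:\mathcal K\to[0,1]$ be continuous and convex. Each $U_m=\phi(\xi_i^m)$ is a nonnegative submartingale, so
$$\operatorname{Var}(U_{m+1}\mid\text{past})\le\mathbb E[U_{m+1}^2-U_m^2\mid\text{past}].$$
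Its martingale part thus has variance at most one. The martingale parts of different users are orthogonal, because only one user moves in each round. By Doob's inequality, their average tends to zero in probability, uniformly in $m$. Hence, uniformly in $m\le m'$,
$$\int\phi\,d\hat\nu^{m'}\ge\int\phi\,d\hat\nu^m-o_{\mathbb P}(1).\tag{10}$$
By rescaling, the argument applies to every continuous convex $\phi$. For $\phi=f^2$, the compensators add up to the predictable variance $\langle A\rangle$. Thus, uniformly in $m$,
$$V(\hat\nu^m)=\langle A\rangle_m/n+o_{\mathbb P}(1).\tag{11}$$

*Step 2: the limit.* After the protocol ends, freeze the posteriors and continue $A$ with independent symmetric $\pm1$ steps. Let $m(t)$ be the first round at which $\langle A\rangle\ge tn$, and put $B^n_t=A_{m(t)}/\sqrt n$. The increments of $A$ are bounded, so $B^n$ converges to a Brownian motion by the martingale invariance principle [19]. This holds for every sequence of martingales with the same bound on the increments. The convergence is therefore uniform over them, and applies conditionally after each $m(t)$.

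Fix $h\in(0,1)$ and an integer $N$ with $Nh>b^2$. By (11), the protocol has ended by round $m(Nh)$ with probability tending to one. Along a further subsequence,
$$\big(B^n,\hat\nu^{m(0)},\hat\nu^{m(h)},\dots,\hat\nu^{m(Nh)}\big)\Rightarrow(B,\nu_0,\nu_1,\dots,\nu_N).$$
Put $\tau=V(\nu_N)\le b^2$. By (10), (11) and the conditional invariance principle:

1. $\delta_{P_1}=\nu_0\preceq\dots\preceq\nu_N$, and $\nu_N$ is carried by $\mathcal E$;
2. $V(\nu_j)=\min(jh,\tau)$;
3. the increments of $B$ after time $jh$ are independent of $(B|_{[0,jh]},\nu_0,\dots,\nu_j)$.

Jointly with these, the value of $A/\sqrt n$ at the end of the protocol converges to $B_\tau$. By (2), the event in (9) implies
$$A/\sqrt n\ge z,\qquad0\le\frac1n\sum_ig(\xi_i)\le\frac{A-z\sqrt n}n.$$
The last expression tends to zero in probability, and $\int g\,d\nu_N=0$ means $\nu_N\in\mathcal M$. The portmanteau theorem bounds the upper limit in (9) by
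$$\mathbb P(B_\tau\ge z,\ \nu_N\in\mathcal M).\tag{12}$$

*Step 3: a head start.* The limit is not yet a plan, because $\nu_j$ may depend on the fluctuation that it generates. We remove this dependence by spending a small fraction of the users first. Fix $\mu\in\mathcal M$, define $a\in(0,1)$ by $aV(\mu)=(1-a)h$, and for $0\le j\le N$ set
$$\tilde\nu_{j+1}=a\mu+(1-a)\nu_j,\qquad X_{j+1}=\sqrt{1-a}\,(B_{t_j}-B_{t_{j-1}}),$$
where $t_{-1}=0$ and $t_j=h+V(\nu_j)$.

We have $V(\tilde\nu_{j+1})=(1-a)t_j$. By property 2, $t_{j-1}\le jh$, with equality whenever $t_j>t_{j-1}$. By property 3, $X_{j+1}$ therefore has the conditional law required in Definition 1. This plan ends in $\mathcal M$ when $\nu_N\in\mathcal M$, and its total is $\sqrt{1-a}\,B_{\tau+h}$.

As $h\to0$, the difference between this total and $B_\tau$ tends to zero in probability, uniformly over random $\tau\le b^2$. Thus (12) is at most $1-F_{\rm full}(z-\eta)+\eta$ for any $\eta>0$ and sufficiently small $h$. This proves (9) for full interaction.

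For sequential protocols, every $\hat\nu^m$ is carried by $\mathcal E\cup\{P_1\}$, so the plan just constructed is sequential. For non-interactive protocols, fix the public randomness and let the average of the $n$ mechanisms converge to $\nu$ along a subsequence. Then $A/\sqrt n\Rightarrow\mathcal N(0,V(\nu))$ and $\frac1n\sum_ig(\xi_i)\to\int g\,d\nu$ in probability. This gives the bound of a one-stage plan. ∎

## Appendix D. Proof of Theorem 4

The formula for $F_{\rm ni}$ is immediate. Any plan can be realised with $X_1+\dots+X_j=B_{V(\nu_j)}$, and success requires $V(\nu_k)\in[V_-,V_+]$. This gives the Brownian bound and settles the case $V_-=V_+$. Assume from now on that $V_-<V_+$.

### A. The remaining variance

Call $\nu$ *viable* if $\nu\preceq\mu$ for some $\mu\in\mathcal M$. A plan that reaches a non-viable state fails. For viable $\nu$, let $[m(\nu),M(\nu)]$ be the range of $V(\mu)$ over such $\mu$. These intervals shrink along a plan.

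We treat two cases together. In the sequential case, put $W_\pm=V_\pm$ and $c_0=0$. In the segment case, put $W_\pm=V_\pm-V_0=p\operatorname{Var}_{\alpha_\pm}f$ and $c_0=V_0$.

In the segment case we must check that $W_->0$. Otherwise $\ell$ is constant on the support of $\alpha_-$, and since $e^{-\ell}$ is affine, $\int\ell\,d\alpha_-=\ell(\xi^\circ)$. By (2), $\int\ell\,d\alpha_+$ has the same value. The equality case of Jensen's inequality then gives $W_+=0$, contradicting $V_-<V_+$.

Let $R=W_+/W_->1$. We claim that every viable state satisfies
$$M(\nu)-V(\nu)\le R\,\big(m(\nu)-V(\nu)\big).\tag{13}$$

In the sequential case only the atom at $P_1$ can move, and it must be split by a member of $\mathcal M$. The remaining variance thus ranges over $\nu(\{P_1\})\cdot[V_-,V_+]$, which gives (13).

In the segment case, the midpoint of $\mathcal M$ charges every tight vertex. Every affine dependence among tight vertices is therefore a multiple of $\alpha_+-\alpha_-$. The splittings of a point onto tight vertices, if there are any, form a segment $[\kappa_-,\kappa_+]$ with $\kappa_+-\kappa_-=t(\alpha_+-\alpha_-)$ and $t\ge0$. Since $\alpha_\pm$ have disjoint supports, $\kappa_-\ge t\alpha_-$. Hence $\operatorname{Var}_{\kappa_-}f\ge t\operatorname{Var}_{\alpha_-}f$, and
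$$\operatorname{Var}_{\kappa_+}f=\operatorname{Var}_{\kappa_-}f+t(R-1)\operatorname{Var}_{\alpha_-}f\le R\operatorname{Var}_{\kappa_-}f.$$
Integrating against $\nu$ proves (13).

### B. Lower bound on the failure probability

For $c,y\ge0$, define
$$H(z;c,y)=\mathbb P\big(\sqrt c\,Z+\sqrt y\,Y_{1,R}<z\big).$$
Direct differentiation shows that, for $c=0$ and $y>0$,
$$H_y=\tfrac12\min(H_{zz},RH_{zz}).\tag{14}$$
Here $H_{zz}$ takes both signs. Convolving with a Gaussian therefore gives, for $c,y>0$,
$$H_c=\tfrac12H_{zz},\qquad H_y<\min(H_c,RH_c).\tag{15}$$

To a viable state associate
$$y(\nu)=\frac{M(\nu)-m(\nu)}{R-1},\qquad c(\nu)=m(\nu)-V(\nu)-y(\nu).$$
By (13), $c(\nu)\ge0$. Initially $(c,y)=(c_0,W_-)$, and on $\mathcal M$ both coordinates vanish.

Consider a step from $\nu$ to a viable $\nu'$. First shrink the interval $[m,M]$ while keeping $V$ fixed. Lowering $M$ moves $(c,y)$ in the direction $(1,-1)$, and raising $m$ moves it in the direction $(R,-1)$. By (15), neither move decreases $H$. Next increase $V$ to $V(\nu')$. This lowers $c$ by exactly the variance of the new observation, which leaves the expectation of $H$ unchanged.

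It follows that $H(z-X_1-\dots-X_j;\,c(\nu_j),y(\nu_j))$, set to one at non-viable states, is a submartingale. We may assume that a plan ending in a viable state ends in $\mathcal M$, by adding one stage. The final value of the submartingale is then the failure indicator. The failure probability is therefore at least $H(z;c_0,W_-)$, which is the claimed formula in both cases.

### C. A matching plan

In the segment case, begin with $\nu^\circ$. Then split the mass $p$ at $\xi^\circ$ in $k$ equal instalments, using $\alpha_+$ when the running sum is below $z$ and $\alpha_-$ otherwise. The users in each instalment are selected by public coins, so each user speaks at most twice. In the sequential case, treat the atom at $P_1$ in the same way, using optimal mechanisms of variances $V_\pm$.

Put $d=W_-/k$ and fix $h>0$. For $y\ge h$, the derivatives $H_{zz}$ and $H_y$ at $c=0$ are bounded and Lipschitz. At deficit $u$, an instalment $X$ has variance $Rd$ if $u>0$ and $d$ otherwise, which attains the minimum in (14). Thus, for $y-d\ge h$,
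$$\mathbb EH(u-X;0,y-d)=H(u;0,y)+O_h(d^{3/2}).$$
Summing over the instalments, the final deficit $u_{\rm fin}$ satisfies
$$\mathbb EH(u_{\rm fin};0,h)=H(z;c_0,W_-+h)+O_h(k^{-1/2}).$$
Failure at level $z-\eta$ means $u_{\rm fin}>\eta$, and $H(\eta;0,h)\to1$ as $h\to0$. Letting $k\to\infty$, then $h\to0$, and then $\eta\to0$ completes the proofs of (a) and (b).

### D. Strict inequalities

The ratio of the density of $Y_{V_-,V_+}$ to that of either $\mathcal N(0,V_\pm)$ is nondecreasing and nonconstant. Hence $F_{\rm seq}<F_{\rm ni}$ everywhere.

Now let $V_0>0$ and $F=F_{\rm full}$. Differentiating $H(z;tV_0,tW_-)=F(z/\sqrt t)$ at $t=1$ and using (15) gives
$$-zF'(z)<\min\big(V_-F''(z),V_+F''(z)\big).$$
By (14), $F_{\rm seq}$ satisfies the same relation with equality. At a maximum of $F-F_{\rm seq}$ we would have $F'=F'_{\rm seq}$ and $F''\le F''_{\rm seq}$, contradicting these two relations. Since $F-F_{\rm seq}$ vanishes at $\pm\infty$ and attains no maximum, it is negative everywhere. ∎

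## Appendix E. Proof of Theorem 5

*Three letters.* Take $Q_0,Q_1$ on $\{1,2,3\}$ with strictly increasing ratios $Q_1(x)/Q_0(x)$. Consider the linear form that agrees with the summand $\langle q,Q_1\rangle\log(\langle q,Q_1\rangle/\langle q,Q_0\rangle)$ of (1) on the three columns $q_{\{j\}}$. As $\epsilon_{\rm dp}\to\infty$, its coefficients tend to $Q_1(x)\log(Q_1(x)/Q_0(x))$. By the strict log-sum inequality, for large $\epsilon_{\rm dp}$ it strictly exceeds the summand on the two-letter columns and on constant columns.

Fix such an $\epsilon_{\rm dp}$. Ternary randomised response is then the unique optimal staircase mechanism. We may also assume that its output likelihood ratios satisfy $R_1<R_2<R_3$. Put $\ell_j=\log R_j$.

*A light fourth letter.* Define
$$P_0=(1-h)Q_0+h\delta_4,\qquad P_1=(1-hu)Q_1+hu\delta_4.$$
At $h=0$, the optimal solutions of (1) are those carried by the sets $\{j\}$ and $\{j,4\}$, $j\le3$. The constraints force
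$$\theta_{\{j\}}+\theta_{\{j,4\}}=\sum_i\theta_{\{i,4\}}=\frac1{e^{\epsilon_{\rm dp}}+2}.$$
These solutions form a triangle. Its vertex $T_j$ merges letter $4$ with letter $j$ and then applies ternary randomised response. The feasible polytope is fixed, so for small $h$ and bounded $u$, every optimal vertex is one of $T_1,T_2,T_3$.

Let $a=(e^{\epsilon_{\rm dp}}-1)/(e^{\epsilon_{\rm dp}}+2)$. Up to terms independent of $j$ and an error $O(h^2)$, the first two moments of the log-likelihood ratio under $T_j$ are
$$ha\,(u\ell_j-R_j)\qquad\text{and}\qquad ha\,\big(u(\ell_j^2+2\ell_j)-2R_j\ell_j\big).$$
The difference between the first expressions for $j=3$ and $j=2$ changes sign at $u_0=(R_3-R_2)/(\ell_3-\ell_2)$. At $u_0$ the first expression is strictly smaller for $j=1$, because $u_0\log x-x$ is strictly concave. By the intermediate value theorem, for small $h$ there is $u(h)\to u_0$ for which $\mathcal M$ is exactly the segment $[T_2,T_3]$.

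The means then agree, so
$$V(T_3)-V(T_2)=ha\,\big(2(R_3-R_2)-(R_2+R_3)(\ell_3-\ell_2)\big)+o(h).$$
This is negative for small $h$, because the logarithmic mean is smaller than the arithmetic mean. Thus $V_-<V_+$.

The two mechanisms share exactly the output $\{1\}$. Let $p_1$ be its probability under $Q_1$. Since $\ell_1<0<r_\star$, as $h\to0$ we have
$$V_0\ge p_1\ell_1^2-o(1)>0,\qquad V_\pm-V_0\le\tfrac14(\ell_3-\ell_2)^2+o(1).$$
Keep the masses of letter $1$ fixed, choose the ratios of letters $2$ and $3$ close together, then take $\epsilon_{\rm dp}$ large, and finally take $h$ small. This makes $(\sigma_-+\sigma_+)/(s_-+s_+)$ larger than $C$.

*Comparison of the gains.* The identity $\mathbb P(s_0Z+x|Z'|>0)=\frac12+\frac1\pi\arctan(x/s_0)$, for independent standard normal $Z,Z'$, turns (5) into the formula of Table I. Let $\omega(x)=x\arctan(x/s_0)$ and $v=x/\sqrt{x^2+s_0^2}$. By strict concavity in $v$,
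$$\omega'(x)=2\int_0^v\sqrt{1-t^2}\,dt>\frac\pi2v\qquad(x>0).$$
Integrating from $s_-$ to $s_+$ gives $\omega(s_+)-\omega(s_-)>\frac\pi2(\sigma_+-\sigma_-)$. Therefore
$$\frac12-F_{\rm full}(0)>\frac{\sigma_+-\sigma_-}{2(s_-+s_+)}=\frac{\sigma_-+\sigma_+}{s_-+s_+}\Big(\frac12-F_{\rm seq}(0)\Big),$$
which proves the theorem. ∎
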